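# Expected Information Gain for Arbitrary Priors of Compact Support: Uniform Error Bounds for Truncated Gaussian Approximations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the expected information gain of $s$ replicates of a nonlinear experiment with additive Gaussian noise. Bisetti, Kim, Knio, Long and Tempone approximate it with truncated Gaussians and state an error of order $1/s$. We show that their error is of order $s^{-1/2}$ even for a linear model, and we give replacements with stronger guarantees. Suppose that the model has a Lipschitz Jacobian near the support of the prior. If it is also injective and of full column rank, one truncated Gaussian gives a lower bound with error $O(1/s)$, and $k$ further model evaluations per sample reduce the error to $O(s^{-1-k/2})$. The constants are the same for all priors on a given compact set. If, in addition, the second derivatives are Lipschitz, a formula using one Jacobian per sample has error $O(1/s)$ for all uniform priors on boxes, however thin. Finally, a piecewise Gaussian approximation obeys an explicit error bound with no assumption on injectivity or rank. It retains the above rates when the prior gives sufficiently little mass to nearly singular points.

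KEY WORDS: Bayesian experimental design; Information gain; Truncated Gaussian approximation; Compact support; Under-determined models

## 1. INTRODUCTION

Bayesian experimental design ranks experiments by their expected information gain, a nested integral that is expensive to compute. For many replicates and a smooth prior, the Laplace method removes the inner integral [8, 16]. It has been extended to under-determined models [17] and to several modes [15], and it is used for importance sampling [2]. When the prior has compact support, the Gaussian can put much of its mass outside that support. Bisetti et al. [4] therefore truncate it. Their main result, [4, Theorem 3], asserts an error $O(1/s)$ for twice continuously differentiable models whose Jacobian has full column rank.

The quantitative theory of Gaussian posterior approximation mostly concerns a fixed prior with a regular density. It includes Kullback–Leibler and Hellinger rates [18, 20], multimodal approximations [11] and concentration on manifolds [9]. Limit laws at the boundary of the parameter set appear in [5], and boundary layers of Gaussian-smoothed measures are analysed in [6, 19]. The bounds of [10] hold at every noise level, with a gap governed by Fisher information matrices. To our knowledge, none of these gives a rate for the information gain that is uniform in the prior. Uniformity matters because truncation is meant for supports that are no wider than the posterior in some directions.

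We first show that [4, Theorem 3] is false as stated (Proposition 1). We then prove three results for models with a Lipschitz Jacobian.

* **Any order, for every prior.** For injective models of full column rank, Theorem 1 gives error $O(s^{-1-k/2})$ for any $k\ge0$. The bound is uniform over all priors on a compact set, with or without a density. Each sample needs one least-squares solve and $k$ further model evaluations.
* **No additional model evaluations for boxes.** Under the same hypotheses, and with Lipschitz second derivatives, Theorem 2 attains $O(1/s)$ at the model cost of [4]. The constant does not depend on the side lengths of the box carrying the uniform prior.
* **No injectivity or rank condition.** Theorem 3 bounds the error in terms of the distribution of one singular value. It covers determined, under-determined, multimodal and singular experiments, but it uses the stationary points of the misfit, which may be hard to find.

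Several ingredients are known. Our lowest-order formula is the variational bound of Barber and Agakov [1], used for design in [12]. Approximating the likelihood by a Gaussian while leaving the prior alone is an idea of Le Cam's theory [14]. Products of independent weights are a standard way to estimate a Taylor series [7], and the iteration in Lemma 2 is Ben-Israel's [3].

Section 2 contains the error analysis, and Section 3 describes the resulting algorithm. Section 4 treats a quadratic model, which shows that the lowest-order rates cannot be improved beyond a logarithm, and an Arrhenius model. Section 5 concludes.

## 2. EXPECTED INFORMATION GAIN IN A REPLICATED EXPERIMENT

### 2.1. Data, model and information gain

A design is repeated $s$ times with independent Gaussian noise of known nonsingular covariance. The sample mean is sufficient, so after whitening the data are
$$y=g(\theta_0)+\varepsilon z,\qquad z\sim\mathcal N(0,\mathrm{Id}_n),\qquad \varepsilon=s^{-1/2}\le1 .$$
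We suppress the design from the notation. The parameter $\theta_0$ is independent of $z$. Its prior $\mu$ is any Borel probability measure on a compact set $\Theta\subset\mathbb R^d$. Write $f(y|\theta)$ for the likelihood and $p(y)=\int f(y|\theta)\,\mu(d\theta)$ for the evidence. The expected information gain is
$$I=\mathbb E\log\frac{f(y|\theta_0)}{p(y)} .$$

Fix $\delta>0$, and let $K$ be the closed $\delta$-neighbourhood of $\Theta$. Throughout, we assume:

**(A)** $g$ is continuously differentiable near $K$, and its Jacobian $J$ is $L$-Lipschitz on $K$ in operator norm, with $L>0$.

Theorems 1 and 2 also use:

**(B)** $\kappa^{-1}|x-x'|\le|g(x)-g(x')|\le\kappa|x-x'|$ for $x,x'\in K$.

By compactness, (B) holds for some $\kappa$ whenever $g$ is injective and $J$ has rank $d$ on $K$. Under (B), the singular values of $J$ lie in $[\kappa^{-1},\kappa]$, and we set $H=J^\top J$ and $\Sigma=\varepsilon^2H^{-1}$.

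### 2.2. The truncated Gaussian centred at the true parameter

For a uniform prior, let $\phi_{\theta_0}$ be $\mathcal N(\theta_0,\Sigma(\theta_0))$ conditioned on the support. The approximation of [4] is
$$I_{TG}=\int D_{KL}(\phi_{\theta_0}\,\|\,\mu)\,\mu(d\theta_0).$$
(A logarithm is missing from the printed statement in [4], but it is present in Equation (6) and Algorithm 1 there.) The derivation replaces the posterior mode by $\theta_0$. Within distance $\varepsilon$ of the boundary, this changes the truncation by an amount of order one.

**Proposition 1.** *For $g(\theta)=\theta$ and the uniform prior on $[0,1]$, the quantity $\sqrt s\,(I-I_{TG})$ has a strictly positive finite limit.*

*Proof.* Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. Put $b=\varepsilon^{-1}-a$, $Z(a)=\Phi(a)+\Phi(b)-1$ and $I_L=-\frac12\log(2\pi e\varepsilon^2)$. Then $p(\varepsilon a)=Z(a)$. Symmetry about $1/2$ and the formula for the entropy of a truncated normal give
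$$I-I_L=-2\varepsilon\int_{-\infty}^{1/(2\varepsilon)}Z\log Z\,da,$$
$$I_{TG}-I_L=2\varepsilon\int_0^{1/(2\varepsilon)}\Big[-\log Z+\frac{a\Phi'(a)+b\Phi'(b)}{2Z}\Big]da .$$
For $a\le0$ we have $-Z\log Z\le\sqrt{\Phi(a)}$. For $0\le a\le1/(2\varepsilon)$ we have $Z\ge1/3$, $1-Z\le2Q(a)$ and $b\ge a$. Dominated convergence and an integration by parts therefore give $\sqrt s\,(I-I_{TG})\to c_1-c_2$, where
$$c_1=-2\int_0^\infty(\Phi\log\Phi+Q\log Q)\,da,\qquad c_2=-3\int_0^\infty\log\Phi\,da .$$
The binary entropy is at least $4(\log2)\Phi Q$, and $-\log\Phi\le Q+Q^2$ for $a\ge0$. Also $\int_0^\infty Q=(2\pi)^{-1/2}$ and $\int_0^\infty\Phi Q=(4\pi)^{-1/2}$. Hence
$$\sqrt\pi\,c_1\ge4\log2>2.77,\qquad \sqrt\pi\,c_2\le3(\sqrt2-\tfrac12)<2.75 .\qquad\square$$

The under-determined formula of [4, Theorem 4] reduces to the same expression when $g$ is the first coordinate on the unit square. Its stated rate therefore fails too.

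### 2.3. Truncated Gaussian approximation for an arbitrary prior

Given a positive Borel function $\tilde f(y,\theta)$ that approximates the likelihood, set
$$\tilde p(y)=\int\tilde f(y,\theta)\,\mu(d\theta),\qquad \phi(d\theta|y)=\frac{\tilde f(y,\theta)\,\mu(d\theta)}{\tilde p(y)},\qquad w=\frac f{\tilde f}.$$
The lowest-order approximation is
$$I_0=\mathbb E\log\frac{\tilde f(y,\theta_0)}{\tilde p(y)} .\tag{1}$$
For $k\ge1$, draw $\theta_1,\dots,\theta_k$ independently from $\phi(\cdot|y)$, given $(\theta_0,y)$. Put
$$U_0=1-\min\{1/w(y,\theta_0),2\},\qquad U_i=\min\{w(y,\theta_i),2\}-1,$$
and define
$$I_k=\mathbb E\Big[\log\frac{f(y|\theta_0)}{\tilde p(y)}-U_0\Big(1+\sum_{j=1}^k\frac{(-1)^{j+1}}{j(j+1)}\,U_1\cdots U_j\Big)\Big].\tag{2}$$

The next lemma reduces the error to a quantity that does not involve the prior. Let $\Psi_k(t)=|t-1|^{k+2}$ for $0\le t\le2$ and $\Psi_k(t)=t\log t$ for $t>2$, and put
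$$\Delta_k(\theta)=\int\tilde f\,\Psi_k(w)\,dy .$$
The symbol $C_k$ denotes constants that depend only on $k$.

**Lemma 1.** *Let $k\ge0$ and suppose that $\int\Delta_k\,d\mu<\infty$. Then $I_0\le I$ and $|I-I_k|\le C_k\int\Delta_k\,d\mu$. Moreover, fix $\theta$, put $\rho=\log w$, and let $G$ be a set of data on which $|\rho|\le1/2$. Then*
$$\Delta_k(\theta)\le C_k\int_Gf|\rho|^{k+2}\,dy+\int_{G^c}(\tilde f+f\rho_+)\,dy .\tag{3}$$

*Proof.* Let $R=p/\tilde p=\int w\,d\phi$. The hypothesis makes $\tilde f$ and $f|\log w|$ integrable in $(y,\theta)$. By Jensen's inequality, $p|\log R|$ is integrable in $y$.

With $\psi(t)=t\log t-t+1$,
$$I-I_0=\iint\tilde f\,\psi(w)\,d\mu\,dy-\int\tilde p\,\psi(R)\,dy .$$
This is nonnegative by Jensen's inequality. Since $0\le\psi\le\Psi_0$, it is at most $\int\Delta_0\,d\mu$.

Now let $k\ge1$. Put $h(x)=(1+x)\log(1+x)$ and $P(x)=1+\sum_{j=1}^k(-1)^{j+1}x^j/(j(j+1))$. The Taylor series of $h$ shows that $|xP(x)-h(x)|\le|x|^{k+2}$ and $|P(x)|\le2$ on $[-1,1]$. For each $y$ set
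$$x=\int(\min\{w,2\}-1)\,d\phi,\qquad t=\int(w-2)_+\,d\phi ,$$
so that $R=1+x+t$. Conditional independence gives $I-I_k=\mathbb E[U_0P(x)-\log R]$. Furthermore,
$$U_0=1-w^{-1}+(w^{-1}-2)_+,\qquad \mathbb E[(1-w^{-1})P(x)]=\int\tilde p\,(x+t)P(x)\,dy ,$$
and $\mathbb E\log R=\int\tilde p\,h(x+t)\,dy$. Thus
$$|I-I_k|\le2\iint(\tilde f-2f)_+\,d\mu\,dy+\int\tilde p\,\big[|x|^{k+2}+2t+|h(x+t)-h(x)|\big]dy .$$
The first integrand is at most $2^{k+2}\tilde f\Psi_k(w)$. Integrating $h'(v)=1+\log(1+v)$, and treating $v<-1/2$ separately, gives
$$|h(x+t)-h(x)|\le t(1+\log(2+t))+\mathbf 1_{\{x<-1/2\}}\le t(1+\log(2+t))+|2x|^{k+2}.$$
The functions $|x|^{k+2}$ and $t(3+\log(2+t))$ are convex. By Jensen's inequality, both are at most $C_k\int\Psi_k(w)\,d\phi$. This proves the error bound.

Finally, $w<2$ on $G$, so there $\tilde f\Psi_k(w)=fe^{-\rho}|e^\rho-1|^{k+2}\le C_kf|\rho|^{k+2}$. Everywhere, $\tilde f\Psi_k(w)\le\tilde f+f\rho_+$. This proves (3). $\square$

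For $m\in K$, define
$$f_m(y,\theta)=(2\pi\varepsilon^2)^{-n/2}\exp\Big(-\frac{|y-g(m)|^2+|J(m)(\theta-m)|^2}{2\varepsilon^2}\Big).$$
Call $m$ *stationary* for $y$ if $J(m)^\top(y-g(m))=0$. In that case the numerator in the exponent equals $|y-g(m)-J(m)(\theta-m)|^2$. If also $\theta\in\Theta$, $|\theta-m|\le\delta$ and $y=g(\theta)+\varepsilon z$, then
$$\log\frac{f}{f_m}=z\cdot e+\frac{|e|^2}2,\qquad |e|\le\frac{L|\theta-m|^2}{2\varepsilon},\tag{4}$$
where $e=\varepsilon^{-1}\big(g(\theta)-g(m)-J(m)(\theta-m)\big)$.

Let $m(y)$ be a Borel choice of minimizer of $|y-g(\cdot)|$ over $K$, and take $\tilde f=f_{m(y)}$. Then $\phi$ is the normalized product of the prior and $\mathcal N(m,\Sigma(m))$. For a uniform prior it is a truncated Gaussian, whose centre may lie outside the support.

**Theorem 1.** *Assume (A) and (B), and take $\tilde f=f_{m(y)}$. For every prior on $\Theta$, every $s\ge1$ and every $k\ge0$,*
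$$I_0\le I,\qquad |I-I_k|\le C\,s^{-1-k/2},$$
*where $C$ depends only on $k,n,\kappa,L$ and $\delta$.*

*Proof.* Fix $\theta\in\Theta$ and write $y=g(\theta)+\varepsilon z$. Minimality gives $|y-g(m)|\le\varepsilon|z|$, and hence
$$|\theta-m|\le2\kappa\varepsilon|z| .\tag{5}$$
Conversely, $\varepsilon|z|\le|y-g(m)|+\kappa^2|J(m)(\theta-m)|$. It follows that, for all $z$,
$$\rho\le2\kappa^4|z|^2,\qquad \tilde f\le(2\pi\varepsilon^2)^{-n/2}\exp\Big(-\frac{|z|^2}{2+2\kappa^4}\Big).$$

Let $G=\{|z|\le c\varepsilon^{-1/3}\}$, with $c=c(\kappa,L,\delta)$ small. On $G$, (5) gives $|\theta-m|<\delta$. So $m$ is interior to $K$ and is stationary. By (4) and (5), $|e|\le2L\kappa^2\varepsilon|z|^2\le|z|$ on $G$, and therefore $|\rho|\le3L\kappa^2\varepsilon|z|^3\le1/2$. Now (3) yields
$$\Delta_k(\theta)\le C\varepsilon^{k+2}+C\int_{|z|>c\varepsilon^{-1/3}}(1+|z|^2)\,e^{-|z|^2/(2+2\kappa^4)}\,dz\le C\varepsilon^{k+2}.$$
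The bound is uniform in $\theta$, and Lemma 1 completes the proof. $\square$

### 2.4. Uniform priors on boxes

For the priors used in [4], the least-squares solve can be avoided. Let $D\subset\Theta$ be an axis-parallel box of volume $|D|>0$, and let $P_D(x,\Sigma)$ be the mass that $\mathcal N(x,\Sigma)$ gives to $D$. With $\theta_0$ uniform on $D$ and $W\sim\mathcal N(0,\Sigma(\theta_0))$ given $\theta_0$, define
$$I_*=\log|D|-\mathbb E\Big[\tfrac12\log\det\big(2\pi e\,\Sigma(\theta_0)\big)+\log P_D\big(\theta_0+W,\Sigma(\theta_0)\big)\Big].\tag{6}$$
Like $I_{TG}$, this uses the model only through $J(\theta_0)$.

**Theorem 2.** *Assume (A) and (B), and suppose that $g$ has Lipschitz second derivatives near $K$. There is a constant $C$, depending only on $g$, $\Theta$ and $\delta$, such that*
$$|I-I_*|\le C/s$$
*for every $s\ge1$ and the uniform prior on every box $D\subset\Theta$.*

*Proof.* By Theorem 1, it suffices to prove that $|I_*-I_0|\le C\varepsilon^2$. The idea is that the terms of order $\varepsilon$ nearly cancel between opposite faces. All constants below are independent of $D$.

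*Step 1: notation.* Order the coordinates so that the side lengths satisfy $\ell_1\ge\dots\ge\ell_d$. Let $D_j$ be the set obtained from $D$ by dropping the constraints on the first $j-1$ coordinates. Thus $D_1=D$ and $D_{d+1}=\mathbb R^d$. For $\theta\in D$ and $\omega=(h,M)$, with $h\in\mathbb R^d$ and $M$ symmetric with spectrum in $[\kappa^{-2},\kappa^2]$, put
$$F_j(\theta,\omega)=\log\int_{(D_j-\theta)/\varepsilon}\exp\big(h\cdot u-\tfrac12u^\top Mu\big)\,du .$$
Define
$$\omega_0(t,z)=(J(t)^\top z,H(t)),\qquad \omega_1=\big(H(m)(m-\theta_0)/\varepsilon,\ H(m)\big).$$
The substitution $\theta=\theta_0+\varepsilon u$ shows that $I_0=\log|D|-d\log\varepsilon-\mathbb EF_1(\theta_0,\omega_1)$.

Realize $W$ as $\varepsilon v$, where $v=H^{-1}J^\top z$ is evaluated at $\theta_0$. Since $\mathbb E\,v^\top Hv=d$, completing the square gives the same formula for $I_*$ with $\omega_0(\theta_0,z)$ in place of $\omega_1$. Hence
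$$I_*-I_0=\mathbb E\big[F_1(\theta_0,\omega_1)-F_1(\theta_0,\omega_0)\big].\tag{7}$$

*Step 2: expansion of $\omega_1$.* If $2\kappa\varepsilon|z|<\delta$, then $m$ is stationary. Expanding the stationarity equation about $\theta_0$ and using (5), we find
$$m=\theta_0+\varepsilon v+\varepsilon^2q+O(\varepsilon^3|z|^3),\qquad q=H^{-1}\big(g''[v]^\top(z-Jv)-\tfrac12J^\top g''[v,v]\big).$$
With $H'$ the derivative of $H$, this gives
$$\omega_1=\omega_0+\varepsilon\omega'+O\big(\varepsilon^2(1+|z|)^C\big),\qquad \omega'=(Hq+H'[v]v,\ H'[v]).\tag{8}$$
If $2\kappa\varepsilon|z|\ge\delta$, then (8) holds trivially, by (5) and $1\le C\varepsilon^2|z|^2$.

The first component of $\omega'=\omega'(\theta_0,z)$ is a quadratic form in $z$, and the second is linear in $z$. Their coefficients are bounded and Lipschitz in $\theta_0$.

*Step 3: derivative bounds.* The gradient and Hessian of $F_j$ in $\omega$ are the mean and covariance of $(u,-\frac12uu^\top)$ under the law $\nu_j$ whose density is proportional to the integrand of $F_j$. This law lives on a convex set containing $0$.

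Conditionally on the direction of $u$, the density of $r=|u|$ has a nonincreasing ratio to $r^{d-1}\exp(|h|r-r^2/(2\kappa^2))$ on $(0,\infty)$. It is therefore stochastically dominated by the latter, normalized. So for each $l$,
$$\int|u|^l\,d\nu_j\le C_l(1+|h|)^l .$$

For $j\le d$, let $\varepsilon a_j(\theta)$ be the distance from $\theta$ to the nearer face of $D$ normal to the $j$th axis. The law $\nu_j$ is $\nu_{j+1}$ conditioned on the complement of a set $S\subset\{|u|\ge a_j\}$. For a monomial $\pi$ of degree at most four,
$$\Big|\int\pi\,d\nu_{j+1}-\int\pi\,d\nu_j\Big|=\Big|\int_S\Big(\pi-\int\pi\,d\nu_j\Big)d\nu_{j+1}\Big|\le\frac{C(1+|h|)^C}{(1+a_j)^2},$$
because $(1+|u|)^2/(1+a_j)^2\ge1$ on $S$.

Put $V_j=F_j-F_{j+1}$ for $j\le d$, and $V_{d+1}=F_{d+1}$. We have shown that
$$|\nabla_\omega V_j|+|\nabla^2_\omega V_j|\le C(1+|h|)^C(1+a_j)^{-2}\qquad(j\le d).\tag{9}$$
For $V_{d+1}$, the same bound holds without the last factor.

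*Step 4: reflection.* For $\theta,t\in D$, let
$$T_j(\theta,t)=\mathbb E_z\big[\nabla_\omega V_j(\theta,\omega_0(t,z))\cdot\omega'(t,z)\big].$$
Since $F_1=\sum_jV_j$, Taylor's theorem and (7)–(9) give
$$I_*-I_0=\varepsilon\sum_{j=1}^{d+1}\mathbb E\,T_j(\theta_0,\theta_0)+O(\varepsilon^2).$$
Let $R_j$ reflect the coordinates $j,\dots,d$ about the centre of $D$, and let $R_{d+1}$ be the identity. For $i\ge j$ we have $D_i-R_j\theta=-(D_i-\theta)$. Hence $V_j(R_j\theta,(-h,M))=V_j(\theta,(h,M))$. Replacing $z$ by $-z$ and using the parities from Step 2, we obtain
$$T_j(R_j\theta,t)=-T_j(\theta,t).$$
In particular $T_{d+1}=0$.

For $j\le d$, the map $R_j$ preserves the prior and moves points by at most $\sqrt d\,\ell_j$. By (9), $T_j(\theta,\cdot)$ is Lipschitz with constant $C(1+a_j(\theta))^{-2}$. Therefore
$$|\mathbb E\,T_j(\theta_0,\theta_0)|=\tfrac12\big|\mathbb E[T_j(\theta_0,\theta_0)-T_j(\theta_0,R_j\theta_0)]\big|\le C\ell_j\,\mathbb E(1+a_j)^{-2}\le C\ell_j\,\frac{2\varepsilon}{\ell_j}.$$
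Thus $|I_*-I_0|\le C\varepsilon^2$. $\square$

**Remark 1.** A formula that sees the model only through $J$ on the support of the prior cannot achieve the uniformity of Theorem 1. Give mass $1/2$ to each of $0$ and $\varepsilon$. Compare the models with $g'=1$ and $g'(\theta)=1+\varepsilon\chi(\theta/\varepsilon)$, where $\chi\ge0$ is smooth, has integral one and is supported in $(0,1)$.

Both models satisfy (A) and (B) with constants independent of $s$, and their Jacobians agree on the support. They separate the two atoms by $1$ and $1+\varepsilon$ noise standard deviations. The information has a positive derivative in this separation, since its derivative in the signal-to-noise ratio is half the minimum mean-square error [13]. So the two gains differ by at least $cs^{-1/2}$.

### 2.5. Under-determined, multimodal and singular experiments

We now drop (B). Let $r\ge1$ be the largest rank of $J$ on $K$. Let $\sigma(\theta)$ be the $r$th largest singular value of $J(\theta)$, which may vanish. Let $\mathcal M(y)\subset K$ be the compact set of points that are stationary for $y$.

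**Lemma 2.** *Let $\theta\in\Theta$, $\sigma=\sigma(\theta)>0$ and $t=|y-g(\theta)|$. If $t\le\sigma^2/(20L)$ and $4t/\sigma\le\delta$, then $\mathcal M(y)$ contains a point within distance $4t/\sigma$ of $\theta$.*

*Proof.* On the closed ball of radius $4t/\sigma$ about $\theta$, the $r$th singular value is at least $\sigma/2$. So the rank there is exactly $r$, and the pseudoinverse satisfies $\|J^+\|\le2/\sigma$. Set
$$x_0=\theta,\qquad v_j=y-g(x_j),\qquad x_{j+1}=x_j+J_j^+v_j,$$
where $J_j=J(x_j)$. Let $\Pi_j=J_jJ_j^+$ and $a_j=|\Pi_jv_j|$.

We show by induction that $a_j\le2^{-j}t$ and $|v_j|\le2t$. If this holds up to $j$, then $|x_{i+1}-x_i|\le2a_i/\sigma$ for $i\le j$, so $x_{j+1}$ lies in the ball. Taylor's theorem gives
$$v_{j+1}=(\mathrm{Id}-\Pi_j)v_j-E_j,\qquad |E_j|\le2La_j^2/\sigma^2\le a_j/10 .$$
Hence $|v_{j+1}|\le t+\sum_{i\le j}a_i/10\le2t$. Also
$$\|\Pi_{j+1}(\mathrm{Id}-\Pi_j)\|=\|(\mathrm{Id}-\Pi_j)(J_{j+1}-J_j)J_{j+1}^+\|\le4La_j/\sigma^2 .$$
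It follows that $a_{j+1}\le8Lta_j/\sigma^2+a_j/10\le a_j/2$, which closes the induction.

The iterates converge in the ball, and $J_j^\top v_j=J_j^\top\Pi_jv_j\to0$. The limit is therefore stationary. $\square$

Let $m(y,\theta)$ be a Borel choice of a point of $\mathcal M(y)$ nearest to $\theta$. Suppose that $g(\Theta)$ lies in a ball with centre $g_*$ and radius $B>0$. Let $\nu$ be the density of $\mathcal N(g_*,(\varepsilon^2+B^2/n)\mathrm{Id})$. Fix $\eta\in(0,1]$, put $\tau^2=2\varepsilon/(L\sqrt n)$, and define
$$\tilde f(y,\theta)=\begin{cases}f_{m(y,\theta)}(y,\theta),&\operatorname{dist}(\theta,\mathcal M(y))\le\tau,\\ \eta\,\nu(y),&\text{otherwise.}\end{cases}\tag{10}$$
If $\mathcal M(y)$ is finite, this places a Gaussian at each of its points, truncated to the nearby part of its Voronoi cell. If $\mathcal M(y)$ is a manifold, it is Gaussian in the normal directions, as in [4, 17]. The small second branch keeps the logarithm in (1) finite.

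**Theorem 3.** *Assume only (A), take $\tilde f$ from (10), and let $s\ge\max\{1,4/(nL^2\delta^4)\}$. Put*
$$\Lambda(\theta)=\frac{n^{3/2}L}{\sigma(\theta)^2\sqrt s}\in(0,\infty],\qquad \Gamma=\log\frac1\eta+\frac n2\Big(1+\log\Big(1+\frac{sB^2}n\Big)\Big).$$
*Then, for every prior on $\Theta$ and every $k\ge0$, we have $I_0\le I$ and*
$$|I-I_k|\le C_k\Big(\eta+\int\Big[\min\{1,\Lambda\}^{k+2}+\Gamma\exp(-c\Lambda^{-2/3})\Big]d\mu\Big).\tag{11}$$
*Here $c>0$ is absolute, and $C_k$ depends only on $k$.*

*Proof.* The condition on $s$ ensures that $\tau\le\delta$. Fix $\theta\in\Theta$, write $y=g(\theta)+\varepsilon z$, and put $\zeta=|z|/\sqrt n$. Then $\mathbb Ee^{\zeta^2/4}=(1-1/(2n))^{-n/2}\le\sqrt2$.

On the first branch of (10), equation (4) gives $|e|\le n^{-1/2}$, so $-\zeta\le\rho\le\zeta+1/2$. On the second branch $\rho\le\Gamma$, because
$$\frac{|y-g_*|^2}{\varepsilon^2+B^2/n}\le|z|^2+\frac{|g(\theta)-g_*|^2}{B^2/n}\le|z|^2+n .$$
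Since $\Gamma\ge1/2$, we have for all $y$
$$\tilde f\le fe^\zeta+\eta\nu,\qquad \rho\le\zeta+\Gamma .\tag{12}$$

Let $G=\{\Lambda\max(1,\zeta)^3\le1/20\}$, which is empty unless $\Lambda\le1/20$. On $G$, the number $t=\varepsilon|z|$ satisfies
$$\frac{Lt}{\sigma^2}=\frac{\Lambda\zeta}n\le\frac1{20},\qquad \Big(\frac{4t}\sigma\Big)^2=8\Lambda\zeta^2\tau^2\le\tau^2 .$$
By Lemma 2, the first branch applies and $|\theta-m|\le4t/\sigma$. Equation (4) then gives $|e|\le8\Lambda\zeta^2/\sqrt n$, and so $|\rho|\le10\Lambda\zeta^3\le1/2$. The first term of (3) is thus at most $C_k\min\{1,\Lambda\}^{k+2}$.

Markov's inequality gives $\mathbb P(G^c)\le\sqrt2\exp(-(20\Lambda)^{-2/3}/4)$; this is trivial if $G$ is empty. By (12) and the Cauchy–Schwarz inequality, the second term of (3) is at most
$$\eta+\mathbb E\big[\mathbf 1_{G^c}(e^\zeta+\zeta+\Gamma)\big]\le\eta+C\,\Gamma\,\mathbb P(G^c)^{1/2}.$$
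Integrate against $\mu$ and apply Lemma 1. $\square$

**Corollary 1.** *In Theorem 3, take $\eta=s^{-1-k/2}$ and let $s\to\infty$.*

1. *If $J$ has constant rank on $K$, then $|I-I_k|=O(s^{-1-k/2})$, uniformly over all priors on $\Theta$.*
2. *Suppose that $\mu(\sigma\le t)\le C_0t^\alpha$ for all $t>0$, with $\alpha>0$. The error is $O(s^{-1-k/2})$ if $\alpha>2k+4$, and $O(s^{-\alpha/4}\log s)$ otherwise.*
3. *Fix $g$ and $\mu$. For Lebesgue-almost every $n\times d$ matrix $X$, the model $g(\theta)+X\theta$ satisfies the hypothesis of part 2 for all $\alpha<|n-d|+1$. In particular, $I-I_0=O(1/s)$ for these models if $|n-d|\ge4$.*

*Proof.* We have $\Gamma=O(\log s)$. In part 1, $\sigma$ is bounded below on $\Theta$, and the claim follows from (11).

For part 2, write $\Lambda=(t_0/\sigma)^2$, where $t_0$ is a constant times $s^{-1/4}$. Split the integral over dyadic ranges of $\sigma/t_0$. The exponential term contributes $O(t_0^\alpha\log s)$. The other term contributes $O(t_0^{\min(\alpha,2k+4)})$, with an extra logarithm if $\alpha=2k+4$.

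For part 3, transpose if necessary so that $n\ge d$. The smallest singular value of a matrix is at least $d^{-1/2}$ times the least distance from a column to the span of the others. With the other columns fixed, each such distance is the norm of a projection of rank at least $n-d+1$. Hence $\sigma_{\min}^{-\alpha}$ is locally integrable on the space of matrices when $0<\alpha<n-d+1$.

Since $J$ is bounded on $\Theta$, Fubini's theorem gives $\int\sigma_{\min}(J(\theta)+X)^{-\alpha}\,d\mu<\infty$ for almost every $X$. Markov's inequality, applied along a sequence of exponents increasing to $n-d+1$, finishes the proof. $\square$

Part 1 covers the full-rank setting of [4, Theorem 3] and the constant-rank setting of [4, Theorem 4], with the hypotheses imposed on a neighbourhood of the support. It needs neither injectivity nor a prior density.

## 3. NUMERICAL METHODS

For a uniform prior on $D$, the approximation of Theorem 1 is the mean output of the following procedure.

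**Algorithm 1.** One sample for $I_k$.

1. Draw $\theta_0$ and $z$, and form $y=g(\theta_0)+\varepsilon z$.
2. Compute the least-squares point $m$ and the matrix $\Sigma(m)$.
3. Compute $P_D(m,\Sigma(m))$ and set
$$\tilde p(y)=f_m(y,m)\,|D|^{-1}\det(2\pi\Sigma(m))^{1/2}\,P_D(m,\Sigma(m)).$$
4. Draw from $\mathcal N(m,\Sigma(m))$ until $k$ points $\theta_1,\dots,\theta_k$ have fallen in $D$, and evaluate $g$ at these points.
5. Return the integrand of (1) if $k=0$, and that of (2) otherwise.

The probability $P_D$ is the acceptance rate of the rejection sampler of [4], run about the shifted centre. It involves no model evaluations. Formula (6) needs only $\Sigma(\theta_0)$ and this acceptance rate about $\theta_0+W$.

Our theorems bound the errors of the exact expectations. Sampling error and the error in computing $P_D$ are additional, and plain rejection is inefficient for very thin boxes. For (10), the stationary points must be located, for instance by the repeated searches of [15]. We make no claim about the cost of that search.

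## 4. EXAMPLES

### 4.1. A quadratic model and sharpness of the rates

Take $n=1$, $g(\theta)=|\theta|^2/2$ and the uniform prior on $[-1,1]^d$. Here $\sigma(\theta)=|\theta|$, so part 2 of Corollary 1 applies with $\alpha=d$.

Consider approximate posterior densities $\phi(\cdot|y)$ with the following property. For $0<y\le1/8$, each ray from the origin splits into at most $N$ intervals, on each of which $\phi$ is zero or the exponential of a quadratic in the radius. Both of our constructions have this property with $N=5$. Define $I_0$ from $\phi$ as before, by $I_0=\mathbb E\log\frac{d\phi(\cdot|y)}{d\mu}(\theta_0)$.

**Proposition 2.** *For every such family and every $s\ge256$,*
$$I-I_0\ge c(d,N)\begin{cases}s^{-d/4},&d\le3,\\ s^{-1}\log s,&d=4,\\ s^{-1},&d\ge5 .\end{cases}$$
*If $d=1$ and the prior is instead uniform on $[1/4,1]$, then $I-I_0\ge c(N)/s$.*

*Proof.* Let $h$ be the logarithm of the ratio of the true posterior to $\phi$. Then
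$$I-I_0\ge\iint f\,(h-1+e^{-h})\,d\mu\,dy,$$
and the integrand is nonnegative. Fix $y\in[\varepsilon,1/8]$, put $x_0=\sqrt{2y}$, and fix a ray. On the radial interval $[x_0,x_0+\varepsilon/x_0]\subset[0,3/4]$ we have $|y-g|\le5\varepsilon/4$, so $f\ge c/\varepsilon$.

This interval contains a subinterval of length $4\beta$, where $\beta=\varepsilon/(4Nx_0)$, that lies within one piece of $\phi$. If $\phi$ vanishes there, the radial integral is infinite. Otherwise $h'''(x)=-3x/\varepsilon^2$ there. Each third difference of $h$ with step $\beta$ then has modulus at least $3x_0\beta^3/\varepsilon^2$. So one of its four values of $|h|$ is at least
$$\gamma=\frac{3x_0\beta^3}{8\varepsilon^2}=\frac{3\varepsilon}{1024N^3y}\le1 .$$
Consequently $h-1+e^{-h}\ge\gamma^2/3$ on a set of radii of length at least $\beta$. In polar coordinates,
$$I-I_0\ge c\int_\varepsilon^{1/8}\varepsilon^{-1}x_0^{d-1}\beta\gamma^2\,dy=c'\varepsilon^2\int_\varepsilon^{1/8}y^{d/2-3}\,dy ,$$
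which gives the three cases. For the prior on $[1/4,1]$, apply the same argument with $y\in[1/16,1/8]$. $\square$

Thus, for $k=0$, the rate in Theorem 1 is optimal among these approximations, and the threshold $\alpha>4$ in Corollary 1 cannot be lowered.

### 4.2. Design of Arrhenius experiments

Consider an idealized version of the shock-tube problem in [4]. There are $n$ runs, at temperatures $T_1,\dots,T_n$ in a fixed compact subinterval of $(0,\infty)$. The parameter $\theta=(\log A,E)$ has a compactly supported prior. Run $i$ observes $\gamma_i(\psi_i)$ with Gaussian noise, where
$$\psi_i=\log A-E/(\mathcal RT_i).$$
Assume that $\kappa^{-1}\le\gamma_i'\le\kappa$ and that $\gamma_i'$ is $L$-Lipschitz on a neighbourhood of the range of $\psi_i$, uniformly over designs.

As the temperatures approach each other, the Jacobian in $\theta$ loses rank. Neither the determined nor the under-determined hypotheses of [4] then hold uniformly over designs.

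However, the information about $\theta$ equals the information about $\psi=(\psi_1,\dots,\psi_n)$. In these coordinates the model satisfies (A) and (B) with fixed constants. The degeneracy has moved into the prior of $\psi$, which is singular if $n\ge3$ or if the temperatures coincide. Theorem 1 does not depend on this prior, so
$$\sup_{\text{designs}}|I-I_k|\le Cs^{-1-k/2}.$$
A design maximizing $I_k$ therefore loses at most $2Cs^{-1-k/2}$ of the optimal information gain.

## 5. CONCLUSION

Centring a truncated Gaussian at the true parameter can cause an error of order $s^{-1/2}$. For bi-Lipschitz models with a Lipschitz Jacobian, centring it at the least-squares point gives error $O(1/s)$ uniformly in the prior, and each further model evaluation gains a factor $s^{-1/2}$. With one more derivative and a box prior, a random shift of the centre suffices for $O(1/s)$. Without injectivity or constant rank, the bound (11) applies. We have not shown that the rates for $k\ge1$ are optimal, or that the logarithm in Corollary 1 is needed when $\alpha<2k+4$. Non-Gaussian noise is not covered.

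## REFERENCES

1. D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. *Advances in Neural Information Processing Systems*, 16, 2003.
2. J. Beck, B. M. Dia, L. F. R. Espath, Q. Long, and R. Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. *Comput. Methods Appl. Mech. Engrg.*, 334:523–553, 2018.
3. A. Ben-Israel. A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.*, 15:243–252, 1966.
4. F. Bisetti, D. Kim, O. Knio, Q. Long, and R. Tempone. Optimal Bayesian experimental design for priors of compact support with application to shock-tube experiments for combustion kinetics. *Int. J. Numer. Methods Engrg.*, 2016. doi:10.1002/nme.5211.
5. N. A. Bochkina and P. J. Green. The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.*, 42:1850–1878, 2014.
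6. N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
7. N. Chopin, F. R. Crucinio, and S. S. Singh. Towards a turnkey approach for unbiased Monte Carlo estimation of smooth functions of expectations. *Biometrika*, 2025.
8. B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, 36:453–471, 1990.
9. V. De Bortoli and A. Desolneux. On quantitative Laplace-type convergence results for some exponential probability measures, with two applications. arXiv:2110.12922, 2021.
10. M. Doumbouya, A. Vidard, and O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282, 2026.
11. M. Egéa, H. Gu, D. Rudolf, and B. Sprungk. Multi-modal Laplace-based sampling. arXiv:2611.03773, 2026.
12. A. Foster, M. Jankowiak, E. Bingham, P. Horsfall, Y. W. Teh, T. Rainforth, and N. Goodman. Variational Bayesian optimal experimental design. *Advances in Neural Information Processing Systems*, 32, 2019.
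13. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.
14. L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
15. Q. Long. Multimodal information gain in Bayesian design of experiments. arXiv:2108.07224, 2021.
16. Q. Long, M. Scavino, R. Tempone, and S. Wang. Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations. *Comput. Methods Appl. Mech. Engrg.*, 259:24–39, 2013.
17. Q. Long, M. Scavino, R. Tempone, and S. Wang. A Laplace method for under-determined Bayesian optimal experimental design. *Comput. Methods Appl. Mech. Engrg.*, 285:849–876, 2015.
18. Y. Lu, A. M. Stuart, and H. Weber. Gaussian approximations for probability measures on $\mathbb R^d$. arXiv:1611.08642, 2016.
19. A. Sangha. An information-theoretic route to isoperimetric inequalities via heat flow and entropy dissipation. arXiv:2511.15356, 2025.
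20. C. Schillings, B. Sprungk, and P. Wacker. On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numer. Math.*, 145:915–971, 2020.
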